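# Causal Transformers as Random Trees: Length Generalization at Every Depth and the Optimal Training Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose two Transformers agree to within $\epsilon$ on all inputs of length at most $N$. How large must $N$ be to force agreement to within $2\epsilon$ at every length? For causal softmax attention in exact arithmetic, the known bound is polynomial in $1/\epsilon$ and covers two layers. We settle the question for norm-bounded causal Transformers without positional encodings and with analytic activations such as GELU, SiLU and tanh. At every depth $L\ge2$, uniformly over widths and vocabularies, the necessary and sufficient training length is
$$N=\exp\Big(\Theta\big((\log(1/\epsilon))^{1-1/L}\big)\Big).$$
The upper bound also holds for the mean squared error under every exchangeable source of prompts. The lower bound persists if the long-input error may be as large as $\epsilon^\theta$, for any fixed $\theta\in(0,1)$. Both bounds come from counting the length scales that a tree of height $L$ can inspect.

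## 1 Introduction

Language models are trained on contexts of bounded length and then run on longer ones, with mixed success (Anil et al., 2022; Kazemnejad et al., 2023). Part of this problem is independent of optimization: the short inputs must carry enough information to determine the behavior on long ones.

Huang et al. (2025) proved, in an idealized model, that some finite training length suffices. Izzo et al. (2025) asked for the least $N$ such that agreement within $\epsilon$ up to length $N$ implies agreement within $O(\epsilon)$ at all lengths. For two layers of exact softmax attention, they showed that a power of $1/\epsilon$, with exponent at least 3, is enough. Their result does not cover deeper networks, and it leaves open whether a polynomial is needed.

> **Q.** *What training length is necessary and sufficient for a causal softmax Transformer of depth $L$ to generalize to all lengths?*

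**Simulation with signs (informal).** The existing argument replaces a long input by one random subsequence, and pays a sampling error that is polynomial in the length of that subsequence. We use a *signed* combination of subsequences. Its signs cancel the sampling error to high order. Its coefficients have total mass close to one, so the training error is barely amplified.

The causal mask is the obstacle. Every prefix has its own normalization, so the expected output is not a polynomial in the inverse sampling rate. We therefore give each length scale its own sampling rate, and show that a network of bounded depth cannot obstruct all scales at once.

**Contributions.**

1. **A sub-polynomial bound at every depth.** The error at all lengths is at most $1+o(1)$ times the error up to length $N$, plus $\exp(-c(\log N)^{L/(L-1)})$ (Theorem 1).
2. **Average-case generalization.** The same inequality holds for the mean squared error under any exchangeable source, including the usual in-context learning prompts.
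3. **Optimality.** We prove a matching lower bound at every depth $L\ge2$. A nearly matching bound holds over a large fixed vocabulary (Theorem 2).

Section 2 discusses earlier work, Section 3 defines the problem, Section 4 states the results, and Section 5 describes their limits. The appendices contain the proofs.

## 2 Related Work

**Length generalization with exact softmax.** The closest work is Izzo et al. (2025). Their two-layer theorem allows Lipschitz activations and local positional biases, which ours does not. On the models common to both papers, we improve their $O(\epsilon^{-3})$ to $\exp(O(\sqrt{\log(1/\epsilon)}))$. They also prove an average-case bound for one finite-precision layer under Dirichlet mixtures, and ask which other input distributions admit such bounds.

Levin and Chandrasekaran (2026) use sampling to obtain an additive error $O(N^{-1/2})$ for unmasked Transformers. Furuya et al. (2026) prove approximation and statistical bounds for causal Transformers that are uniform in the context length.

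**Discrete models.** Chen et al. (2025) study the length needed for exact identification. Yang et al. (2026) show that it has no computable bound for the counting language C-RASP and the equivalent Transformers with rounding. Henry et al. (2026) obtain multi-layer bounds at finite precision through automata. Our networks are smooth and agreement is approximate.

**Tools.** Random subsampling is the method of Izzo et al. (2025) and Levin and Chandrasekaran (2026). Treating an expectation as a polynomial in an inverse sample size is the idea behind the small-range distributions of Zhandry (2012). Lemma 3 is a form of the depth–weight trade-off for trees on a line (Dinitz et al., 2008). Lemma 4 is an estimate for the incomplete polynomials of Lorentz (1977). Tensor products of one-dimensional error functionals go back to Smolyak (1963), and summation through a conformal map is classical. We prove the versions that we need.

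## 3 Problem Setting

**Notations.** A word is a nonempty finite sequence $x$ over a vocabulary $\Sigma$. We write $x_{1:t}$ for a prefix and $x_S$ for the subsequence indexed by $S$. For a matrix, $\|W\|=\max_a\sum_b|W_{ab}|$ and $|W|_1=\sum_{a,b}|W_{ab}|$. For a signed measure, $\|\cdot\|$ is the total variation norm. The point mass at $a$ is $\delta_a$.

### 3.1 Model and assumptions

**Definition 1 (Transformer class).** Tokens are embedded as $h_i=\mathrm{emb}(x_i)\in[-1,1]^d$. A layer maps $(h_i)$ to $(h_i')$ by
$$u_i=h_i+\sum_{\eta=1}^H\frac{\sum_{j\le i}\exp(h_i^\top Q_\eta h_j)\,V_\eta h_j}{\sum_{j\le i}\exp(h_i^\top Q_\eta h_j)},\qquad h_i'=u_i+W'\sigma(Wu_i).$$
After $L$ layers, the output is $f(x)=w^\top h_{|x|}$. The class $\mathrm{TF}(L,B)$ consists of all such $f$ for which
$$|Q_\eta|_1,\quad \|[V_1\cdots V_H]\|,\quad \|W\|,\quad\|W'\|,\quad|w|_1$$
are at most $B$ throughout. The widths, the number of heads and the vocabulary are unrestricted. Biases are represented by a constant coordinate.

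**Assumption 1 (analytic activation).** The function $\sigma$ is real-analytic on $\mathbb R$.

**Assumption 2 (for the lower bound only).** The Taylor coefficients $a_m$ of $\sigma$ at $0$ have the following property: for all large $m$, some $n\in\{m,m+1\}$ satisfies $|a_n|\ge n^{-n}$.

**Example.** Tanh, the logistic function, softplus and SiLU satisfy both assumptions, because every second coefficient decays only geometrically. So does GELU, for which $|a_{2j+2}|^{-1}=\sqrt{2\pi}\,2^jj!\,(2j+1)$.

### 3.2 Errors and training length

Fix $f,g\in\mathrm{TF}(L,B)$. We measure their discrepancy $\mathcal E_n$ at length $n$ in one of two ways.

**Setting 1 (worst case).** Let $\mathcal W$ be a set of words that is closed under deleting tokens other than the first and the last. Put
$$\mathcal E_n=\sup\{|f(x)-g(x)|:x\in\mathcal W,\ |x|=n\},$$
with $\sup\emptyset=0$.

**Setting 2 (average case).** Let $\mathsf P_n$ be laws on $\Sigma^n$ such that $X\sim\mathsf P_T$ implies $X_S\sim\mathsf P_{|S|}$ whenever $1,T\in S$. Assume the embeddings are measurable, and put $\mathcal E_n=\mathbb E_{\mathsf P_n}(f-g)^2$.

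Setting 2 contains every exchangeable source. It also contains prompts made of a start token, examples that are i.i.d. given a random task, and a query.

**Definition 2 (training length).** Let $N^\star_\Sigma(\epsilon,\epsilon')$ be the least $N$ such that
$$\max_{n\le N}\mathcal E_n\le\epsilon\quad\Longrightarrow\quad\sup_n\mathcal E_n\le\epsilon'$$
for all $f,g\in\mathrm{TF}(L,B)$ over $\Sigma$, in Setting 1 with $\mathcal W$ the set of all words. Put $N^\star=\sup_\Sigma N^\star_\Sigma$.

## 4 Main Results

Throughout, $L\ge2$ and $B\ge1$ are fixed.

### 4.1 Length generalization of deep causal Transformers

**Theorem 1 (Sub-polynomial training length).** Under Assumption 1, there are $c>0$ and $N_0$, depending only on $(L,B,\sigma)$, with the following property. In Setting 1 or Setting 2, for every $N\ge N_0$,
$$\sup_n\mathcal E_n\le\Big(1+\frac1{\log N}\Big)\max_{n\le N}\mathcal E_n+\exp\big(-c(\log N)^{L/(L-1)}\big).$$

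**Informal interpretation: the number of visible scales.** Put $D\asymp\log(1/\epsilon)$. Up to error $\epsilon$, a Transformer is a combination of statistics of random trees with height $L$ and $D$ edges. The root sits at the last token, and each child picks a uniform position up to that of its parent.

Jumping back over $s$ dyadic scales has probability about $2^{-s}$, so only trees whose jumps total $O(D)$ matter. The non-leaf vertices of such a tree occupy $O(D^{1-1/L})$ scales. Once $\log T$ exceeds a large multiple of this number, every relevant tree misses many scales of a word of length $T$.

**Mechanism: extrapolation at the missed scales.** At a missed scale, a tree's contribution is, up to a negligible error, holomorphic in the local thinning factor. It can therefore be extrapolated. Different trees miss different scales, so we take the product of the extrapolation errors over all scales. This product vanishes as soon as one factor does.

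### 4.2 Optimality (the lower bound)

**Theorem 2 (Lower bound).** Under Assumptions 1 and 2, the following hold for all sufficiently small $\epsilon$.

(i) For each $\theta\in(0,1)$,
$$\log N^\star(\epsilon,\epsilon^\theta)\ge c_{\theta,L}\,(\log(1/\epsilon))^{1-1/L}.$$
A vocabulary of size $O((\log(1/\epsilon))^{1-1/L})$ suffices for this bound.

(ii) For each fixed vocabulary of size $v\ge5$,
$$\log N^\star_\Sigma(\epsilon,2\epsilon)\ge c_{v,L}\,(\log(1/\epsilon))^{(1-1/L)(1-4/v)}.$$

Since $N^\star(\epsilon,\epsilon')$ is nonincreasing in $\epsilon'$, the two theorems answer the question of Section 1.

**Corollary 1.** Under Assumptions 1 and 2, fix $\theta\in(0,1)$. As $\epsilon\to0$, uniformly over $2\epsilon\le\epsilon'\le\epsilon^\theta$,
$$\log N^\star(\epsilon,\epsilon')=\Theta\big((\log(1/\epsilon))^{1-1/L}\big).$$

**The cost of depth.** The optimal length is smaller than every positive power of $1/\epsilon$ and larger than every power of $\log(1/\epsilon)$. Each additional layer strictly increases the exponent.

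**Technical contribution of the lower bound.** In a word of length $N$, the peak prefix frequencies of all letters sum to at most $1+\log N$. We build a network that responds only when many letters have each been frequent in some prefix. Arranging this test as a balanced tree loses only as much signal as Theorem 1 requires.

## 5 Conclusion and Discussion

We have determined the training length of norm-bounded analytic causal Transformers, up to a constant factor in its logarithm. The result has the following limits.

- **Smoothness is needed.** With ReLU, a tent function of one letter's frequency, supported on $(0,1/N)$, vanishes up to length $N$ and reaches $\Omega(1/N)$ afterwards.
- **The result is asymptotic in $\epsilon$.** Our constants deteriorate very quickly with $B$ and $L$.
- **Sharpness concerns the worst case over the norm-bounded class.** The networks in Theorem 2 widen as $\epsilon\to0$. We do not determine the exact exponent for a fixed vocabulary or for Setting 2.
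- **Positional information is covered only in part.** One may include an index in each token and let $\mathcal W$ consist of the words with increasing indices. The short words then skip indices, as in Ruoss et al. (2023). Training on consecutive indices only, and local attention biases, are not covered.

## A Preliminaries

**Definition 3 (tree statistics).** Let $\mathsf t$ be a finite rooted tree and $x$ a word. Place the root at $\omega(\mathrm{root})=|x|$. Going down the tree, place each child $u$ independently and uniformly in $\{1,\dots,\omega(\text{parent of }u)\}$. For a bounded function $\phi$ of one token per vertex, put
$$\langle\mathsf t,\phi\rangle(x)=\mathbb E\,\phi(x\circ\omega).$$
For a function $P$ on words, let $\|P\|_{l,m}$ be the infimum of $\sum_{\mathsf t}\|\phi_{\mathsf t}\|_\infty$ over all representations $P=\sum_{\mathsf t}\langle\mathsf t,\phi_{\mathsf t}\rangle$ by trees of height at most $l$ with at most $m$ edges.

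This norm dominates the supremum norm and is nonincreasing in $l$ and $m$. It is a quotient of a Banach space norm, so it is complete. Define the causal average by
$$(\mathsf AP)(x)=\frac1{|x|}\sum_{t\le|x|}P(x_{1:t}).$$

**Lemma 1.** We have $\|PP'\|_{l,m+m'}\le\|P\|_{l,m}\|P'\|_{l,m'}$ and $\|\mathsf AP\|_{l+1,m+1}\le\|P\|_{l,m}$.

*Proof.* For the product, identify the two roots and multiply the two functions $\phi$. For the average, attach a new root above the old one. ∎

We use two classical facts.

**Fact 1 (Hahn–Banach and Carathéodory).** Consider a finite-dimensional space of continuous real functions on a compact interval, with the supremum norm. A linear functional of norm at most $C$ on this space is integration against a finitely supported signed measure of norm at most $C$.

**Fact 2 (Bernstein).** If $\deg p\le k$ and $|p|\le1$ on $[-1,1]$, then for all $z\in\mathbb C$,
$$|p(z)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^k\le e^{k|z|}.$$

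## B Length Generalization Analysis (Upper Bound)

### B.1 Proof sketch

Step 1 approximates a Transformer by tree statistics. Step 2 bounds the number of scales that a tree can occupy and constructs an extrapolation rule. Step 3 describes how a tree's contribution depends on the thinning factors. Step 4 combines these into a signed formula that shortens a word by a constant factor. Iterating the formula proves Theorem 1.

### B.2 Step 1: Expansion in trees

**Lemma 2.** Let $F=f-g$ or $F=(f-g)^2$, with $f,g\in\mathrm{TF}(L,B)$. Then $|F|\le C$, and for every $D\ge D_0$ there is $P$ with
$$\|P\|_{L,D}\le e^D,\qquad\sup_x|F(x)-P(x)|\le e^{-c_0D}.$$
The positive constants $C,D_0,c_0$ depend only on $(L,B,\sigma)$.

*Proof.* Replace every $Q_\eta,V_\eta,W$ by $zQ_\eta,zV_\eta,zW$, and call the resulting function $F_z$. By causality, each hidden coordinate is a function of the current prefix, and hence a function on words.

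*Taylor coefficients at zero.* For a series $X=\sum_mz^mX_m$ of functions on words, and a small $r_0\in(0,1)$, put
$$[X]_l=\sum_mr_0^m\|X_m\|_{l,m}.$$
By Lemma 1 this is a Banach algebra norm, and
$$[zX]_l\le r_0[X]_l,\qquad[z\mathsf AX]_{l+1}\le r_0[X]_l.$$
Let $M_0=1$ and $M_{l+1}=2M_l+B(|\sigma(0)|+1)$. We claim that every hidden coordinate $h^a$ after $l$ layers satisfies $[h^a]_l\le M_l$. This is clear for $l=0$. Assume it for $l$.

Divide the numerator and denominator of a head by the prefix length. The numerator for the value $zh^c$ is
$$\sum_{k\ge0}\frac{z^{k+1}}{k!}\sum_{a_1,b_1,\dots,a_k,b_k}\Big(\prod_{s=1}^kQ_{a_sb_s}h^{a_s}\Big)\,\mathsf A\Big(h^c\prod_{s=1}^kh^{b_s}\Big).$$
Its norm $[\cdot]_{l+1}$ is at most $r_0M_le^{r_0BM_l^2}$. In the same way, the denominator is within $e^{r_0BM_l^2}-1$ of $1$.

If $r_0BM_l^2\le1/4$, the Neumann series bounds the quotient by $2r_0M_l$. The coordinates of $u$ then have norm at most $2M_l$, and the arguments of $\sigma$ have norm at most $2r_0BM_l$. For small $r_0$, the Taylor series of $\sigma$ bounds each activation by $|\sigma(0)|+1$. This proves the claim.

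The $M_l$ do not depend on $r_0$, so one $r_0$ works for all layers. Hence $F_z=\sum_mz^mF^{(m)}$ near zero, with $\sum_mr_0^m\|F^{(m)}\|_{L,m}\le C$.

*Continuation along $[0,1]$.* For $z_0\in[0,1]$, attention takes convex combinations. All hidden coordinates, logits and arguments of $\sigma$ are therefore real and bounded by a constant.

Let $|z-z_0|<r_1$, with $r_1\le1$ small. By induction over the layers, each of these quantities is holomorphic in $z$ and within $O(r_1)$ of its value at $z_0$. Indeed, changing the logits by $O(r_1)$ multiplies the denominator, and every softmax weight, by $1+O(r_1)$. Also, $\sigma$ is holomorphic and Lipschitz in a complex neighborhood of any compact interval.

Thus $F_z(x)$ is holomorphic and bounded, uniformly in $x$, on $\Omega=\{z:\mathrm{dist}(z,[0,1])<r_1\}$.

*Summation.* Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ has real coefficients and $s=\chi^{-1}(1)$ lies in $(0,1)$.

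Let $P$ be the degree-$k$ Taylor polynomial of $t\mapsto F_{\chi(t)}$, evaluated at $s$. Cauchy's estimate gives $|F-P|\le Cs^k$. Since $\chi(0)=0$ and $|\chi|\le2$, we have
$$P=\sum_{m\le k}c_mF^{(m)},\qquad|c_m|\le\frac{2^m}{1-s}.$$
So $\|P\|_{L,k}\le C(2/r_0)^k$. Take $k=\lfloor cD\rfloor$ with $c$ small. ∎

### B.3 Step 2: Occupied scales and one-dimensional extrapolation

**Lemma 3.** Consider a forest of $m\ge1$ rooted trees of height at most $h$. Label its vertices by integers that do not increase from parent to child, and let $\ell$ be the sum of the drops along all edges. The number of distinct labels is at most
$$4^hm^{1/(h+1)}(m+\ell)^{h/(h+1)}.$$

*Proof.* By concavity it suffices to treat $m=1$. We use induction on $h$, the case $h=0$ being clear.

Put $s=(1+\ell)^{h/(h+1)}$. For a child $a$ of the root, let $\ell_a$ be the total drop in its branch, including the edge from the root. The root and the branches with $\ell_a<s$ together use at most $s+1\le2s$ labels. A branch with $\ell_a\ge s$ uses at most
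$$4^{h-1}(1+\ell_a)^{1-1/h}\le2\cdot4^{h-1}\ell_as^{-1/h}$$
labels. Since $\ell s^{-1/h}\le s$, the total is at most $(2+2\cdot4^{h-1})s\le4^hs$. ∎

**Lemma 4.** Let $1\le m\le m'$ be integers and $G\ge30(m'/m)^2$. There is a finitely supported signed measure $\lambda$ on $[1,G]$ with
$$\int\gamma^\alpha\,d\lambda(\gamma)=1\quad(\alpha=m,\dots,m'),\qquad\|\lambda\|\le\Big(\frac{30(m'/m)^2}{G}\Big)^m.$$

*Proof.* Put $a=(m/(2m'))^2\le1/4$, so that $aG>1$. Suppose $p(\gamma)=\gamma^mp_1(\gamma)$, with $\deg p_1\le m'$ and $|p|\le1$ on $[aG,G]$. Then $|p_1|\le(aG)^{-m}$ on this interval.

The affine map from $[aG,G]$ onto $[-1,1]$ sends $1$ to a real point of modulus at most $(1+a)/(1-a)$. By Fact 2,
$$|p(1)|\le(aG)^{-m}\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^{m'}\le(aG)^{-m}(1+4\sqrt a)^{m'}\le\Big(\frac{e^2}{aG}\Big)^m.$$
Use $4e^2<30$ and Fact 1. ∎

### B.4 Step 3: Thinning at many scales

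Let $T$ be large in terms of $L$. For a small constant $c_1=c_1(L)$, put
$$D=\lfloor c_1(\log T)^{L/(L-1)}\rfloor,\qquad b=(16D)^{1/L},\qquad I=\lceil\log D\rceil.$$

**Zones.** For $1\le k\le I$, define
$$J_k=\lceil4^Lb^{L-1}k^{-3}\rceil,\qquad m_k'=\lceil bk^3\rceil,\qquad m_k=\begin{cases}\lceil b(k+1)^{-3L}\rceil,&k<I,\\1,&k=I.\end{cases}$$
Let $J=1+\sum_kJ_k$. Split $\{2,\dots,J\}$ into consecutive *zones*, numbered $I,I-1,\dots,1$ from left to right, where zone $k$ has $J_k$ indices. For large $T$ we have $J\le D$ and $\log T\le D$.

For $k<I$ we have $m_k'/m_k\le2k^3(k+1)^{3L}$. We can therefore fix an integer $G=G(L)\ge e^{10}$ with $30(m_k'/m_k)^2\le G^k/2$ for all $k<I$. Put $G_1=2$, and $G_j=G^k$ for $j$ in zone $k$.

For $j$ in zone $k$, Lemma 4 gives a measure $\lambda_j$ on $[1,G_j]$ with
$$\int\gamma^\alpha\,d\lambda_j=1\quad(m_k\le\alpha\le m_k'),\qquad\|\lambda_j\|\le D^{-6}.\tag{1}$$
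For $k<I$, the norm bound holds because $2^{-m_k}\le D^{-6}$. For $k=I$, it holds because $m_I'\le D$ and $G^I\ge D^{10}$.

**Blocks.** Partition $\{1,\dots,T\}$ into consecutive intervals $\mathcal B_0,\dots,\mathcal B_J$ with
$$|\mathcal B_0|=D^{12},\qquad|\mathcal B_j|\ge16G_j|\mathcal B_{j-1}|.$$
This is possible for small $c_1$. Indeed, $\sum_kkJ_k=O(b^{L-1})$, so
$$12\log D+\sum_j\log(16G_j)\le C_LD^{1-1/L}\le\log(T/2).$$

**Thinning.** Let $\gamma\in\prod_{j=1}^J[1,4G_j]$. For $i\in\mathcal B_j$, put $p_i=(\gamma_1\cdots\gamma_j)^{-1}$, so that $p_i=1$ on $\mathcal B_0$. Keep each position $i<T$ independently with probability $p_i$, and always keep $T$. Let $\mathbb P_\gamma$ be the law of the kept set $S$, and let $R_i=|S\cap[1,i]|$.

**Placements.** Fix a tree $\mathsf t$ of height at most $L$ with at most $D$ edges. A *placement* $\omega$ maps its vertices to $\{1,\dots,T\}$, sends the root to $T$, and does not increase from parent to child. For a non-root vertex $u$, let $u^+$ denote the position of its parent. Products over $u$ run over the non-root vertices. Then
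$$\mathbb E_\gamma\langle\mathsf t,\phi\rangle(x_S)=\sum_\omega q_\omega(\gamma)\,\phi(x\circ\omega),\qquad q_\omega(\gamma)=\mathbb E_\gamma\Big[\mathbf 1\{\mathrm{im}\,\omega\subseteq S\}\prod_uR_{u^+}^{-1}\Big],\tag{2}$$
and $\sum_\omega q_\omega(\gamma)=1$.

Call the root and all vertices with children *parents*. A block is *occupied* if it contains a parent. Let $\mathcal F(\omega)$ be the set of $j\ge2$ for which $\mathcal B_j$ is not occupied.

Let $\mathrm{cr}_j(\omega)$ count the edges that go from a block of index at least $j$ to a block of index less than $j$. Then $\ell(\omega)=\sum_j\mathrm{cr}_j(\omega)$ is the total drop in block index.

**Lemma 5.** For $\gamma\in\prod_j[1,G_j]$,
$$\sum_{\omega:\,\ell(\omega)>8D}q_\omega(\gamma)\le2^{-6D}+e^{-D^2}.$$

*Proof.* The numbers $\sum_{i\in\mathcal B_j}p_i$ start at $D^{12}$ and grow by a factor of at least 16. By the Chernoff bound, the counts $|S\cap\mathcal B_j|$ grow by a factor of at least 4, except with probability $e^{-D^2}$.

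Fix such an $S$ and place the tree in it from the root down. Given the previous choices, the drop $X$ along an edge satisfies $\Pr(X\ge s)\le\frac434^{1-s}$ for $s\ge1$. Therefore
$$\mathbb E\,2^X=1+\sum_{s\ge1}2^{s-1}\Pr(X\ge s)\le4.$$
So $\mathbb E\,2^{\ell}\le4^D$, and Markov's inequality finishes the proof. ∎

**Lemma 6.** For each placement $\omega$, with $\mathcal F=\mathcal F(\omega)$, there is a rational function $\tilde q_\omega(\gamma)$ with the following properties. In each of them, the coordinates $\gamma_j$ with $j\notin\mathcal F$ are real and lie in $[1,4G_j]$.

(a) For real $\gamma\in\prod_j[1,4G_j]$, we have $|q_\omega-\tilde q_\omega|\le e^{-D^2}q_\omega$.

(b) The function $\tilde q_\omega$ is holomorphic on the closed polydisc $\{|\gamma_j|\le4G_j,\ j\in\mathcal F\}$. When $|\gamma_j|=4G_j$ for all $j\in\mathcal F$,
$$|\tilde q_\omega(\gamma)|\le2^{D+2}q_\omega(|\gamma|),$$
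where $|\gamma|$ is taken coordinatewise.

(c) For $j\in\mathcal F$, it vanishes to order at least $\mathrm{cr}_j(\omega)$ at $\gamma_j=0$.

(d) For $j\in\mathcal F$, its restriction to $\gamma_j=0$ does not depend on $\gamma_1$.

*Proof.* Call the positions in $\mathrm{im}\,\omega$ *pinned*. Let $\xi_i=1$ at pinned positions, and let the other $\xi_i$ be independent Bernoulli variables with means $p_i$. Expectations over $\xi$ are polynomials in the $p_i$, which defines them for complex $p_i$ as well. Put
$$\bar R_i=\sum_{i'\le i}p_{i'},\qquad\zeta_i=\frac1{\bar R_i}\sum_{i'\le i}(\xi_{i'}-p_{i'}),\qquad q^0=\prod_{i\in\mathrm{im}\,\omega\setminus\{T\}}p_i\ \prod_u\bar R_{u^+}^{-1}.$$
Then $q_\omega=q^0\,\mathbb E\prod_u(1+\zeta_{u^+})^{-1}$. With $K=2D^2$, define
$$\tilde q_\omega=q^0\;\mathbb E\prod_u\sum_{s=0}^{K-1}(-\zeta_{u^+})^s.$$

*Denominators.* Let $i$ be the position of a parent, and put $\rho_i=\bar R_i/p_i$. If $i\in\mathcal B_0$, then $\rho_i=i$ and $\zeta_i=0$.

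Suppose $i\in\mathcal B_l$ with $l\ge1$. Put $\tau_j=\gamma_j|\mathcal B_{j-1}|/|\mathcal B_j|$, so that $|\tau_j|\le1/4$. Then
$$\rho_i=|\mathcal B_l\cap[1,i]|+\gamma_l|\mathcal B_{l-1}|\,\big(1+\tau_{l-1}+\tau_{l-1}\tau_{l-2}+\dots+\tau_{l-1}\cdots\tau_1\big).$$
The bracket is within $1/3$ of $1$. Since $l\notin\mathcal F$, the factor $\gamma_l$ is real and positive. Hence, on the whole polydisc,
$$|\rho_i(\gamma)|\ge\tfrac12\rho_i(|\gamma|)>0.\tag{3}$$

*Moments.* Let $i_1,\dots,i_s$ be positions of parents outside $\mathcal B_0$, with repetitions allowed. Expand $\mathbb E\prod_l\sum_{i'\le i_l}(\xi_{i'}-p_{i'})$ and group equal summation indices. This gives a sum over at most $s^s$ partitions of $\{1,\dots,s\}$.

A class $C$ of size $r$ contributes the factor $\mathbb E(\xi_{i'}-p_{i'})^r$, for an index $i'\le\min_{l\in C}i_l$. Writing $p=p_{i'}$, this factor equals
$$(1-p)^r\quad\text{if }i'\text{ is pinned},\qquad p(1-p)^r+(1-p)(-p)^r\quad\text{otherwise}.\tag{4}$$
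Both expressions have degree at most $r$ in $p$. The second vanishes for $r=1$.

Suppose all $|\gamma_j|\ge1$, so that all $|p_i|\le1$. Put $\hat R_i=\sum_{i'\le i}|p_{i'}|$ and $\hat R=\min_{l\in C}\hat R_{i_l}\ge D^{12}$. The moduli of (4), summed over $i'$, total at most
$$2^r(D+1)+\mathbf 1\{r\ge2\}\,2^{r+1}\hat R\le\prod_{l\in C}6\hat R_{i_l}^{1/2}.$$
By (3), $|\bar R_{i_l}|\ge\hat R_{i_l}/2$. For $1\le s\le KD$ we obtain
$$|\mathbb E\,\zeta_{i_1}\cdots\zeta_{i_s}|\le(12sD^{-6})^s\le D^{-2s}.\tag{5}$$
In particular,
$$|\tilde q_\omega/q^0-1|\le(1-D^{-2})^{-D}-1\le1/4.\tag{6}$$

*Proof of (a).* For real $\gamma$ we have $0<(1+\zeta_{u^+})^{-1}\le T\le e^D$, because $u^+$ is pinned. Since $K$ is even, $\sum_{s<K}(-\zeta)^s=(1-\zeta^K)/(1+\zeta)$. By (5),
$$|q_\omega-\tilde q_\omega|\le q^0e^{D^2}\,\mathbb E\Big[\prod_u(1+\zeta_{u^+}^K)-1\Big]\le q^0e^{D^2}\big((1+D^{-2K})^D-1\big)\le\tfrac12e^{-D^2}q^0.$$
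Together with (6), this gives $q_\omega\ge q^0/2$, and (a) follows.

*Proof of (b).* Call $p_{i'}/p_i$ a *ratio* if $i$ is the position of a parent and $i'\le i$. If $i'\in\mathcal B_{l'}$ and $i\in\mathcal B_l$, the ratio is the monomial $\gamma_{l'+1}\cdots\gamma_l$. In particular, $1/p_i=p_1/p_i$ is a ratio, and $\rho_i$ is a sum of ratios.

For each pinned position other than $T$, choose one vertex placed there. Then
$$q^0=\prod_{u\text{ chosen}}\frac{p_{\omega(u)}}{p_{u^+}}\ \prod_{u\text{ not chosen}}\frac1{p_{u^+}}\ \prod_u\rho_{u^+}^{-1}.\tag{7}$$
The expressions (4) have degree at most $r$, so dividing them by $\prod_{l\in C}p_{i_l}$ gives polynomials in ratios. Hence $\tilde q_\omega/q^0$ is a polynomial in the ratios and the $\rho_{u^+}^{-1}$.

Holomorphy now follows from (3). On the torus in (b), inequalities (3) and (6) give
$$|\tilde q_\omega(\gamma)|\le\tfrac54\,2^Dq^0(|\gamma|)\le2^{D+2}q_\omega(|\gamma|).$$

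*Proof of (c).* Each edge counted by $\mathrm{cr}_j$ contributes to (7) a ratio that contains $\gamma_j$. All other factors of $\tilde q_\omega$ are holomorphic.

*Proof of (d).* If $\mathrm{cr}_j\ge1$, the restriction is zero. If $\mathrm{cr}_j=0$, every vertex lies in a block of index at least $j$. Every ratio that contains $\gamma_1$ then also contains $\gamma_j$, and so vanishes at $\gamma_j=0$. ∎

### B.5 Step 4: A signed thinning formula

**Proposition 1.** For $T$ and $D$ as above, there are a probability measure $\pi$ and a signed measure $\pi'$ on the subsets of $\{1,\dots,T\}$ containing $1$ and $T$, with the following properties. The measure $\pi$ is supported on sets of size at most $3T/4$, and $\|\pi'\|\le D^{-3}$. For all $P$ and all words $x$ of length $T$,
$$\Big|P(x)-\int P(x_S)\,d(\pi+\pi')(S)\Big|\le e^{-2D}\|P\|_{L,D}.$$

*Proof.* On $\prod_j[1,G_j]$, define the signed measure
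$$\Delta=(\delta_1-\delta_2)\otimes\bigotimes_{j=2}^J(\delta_1-\lambda_j).$$
By (1) and $J\le D$, we have $\|\Delta\|\le3$ and
$$\Delta=\delta_{(1,\dots,1)}-\delta_{(2,1,\dots,1)}+\Delta',\qquad\|\Delta'\|\le4D^{-5}.\tag{8}$$
We will show that
$$\sum_\omega\Big|\int q_\omega\,d\Delta\Big|\le e^{-2D}.\tag{9}$$
Fix $\omega$ with $\ell(\omega)\le8D$, write $\mathcal F=\mathcal F(\omega)$, and expand
$$\tilde q_\omega(\gamma)=\sum_{\alpha\in\mathbb N_0^{\mathcal F}}c_{\omega,\alpha}(\gamma_{\mathcal F^c})\,\gamma_{\mathcal F}^\alpha.$$

*Choosing a zone.* Call a zone *sparse* if fewer than half of its blocks are occupied. The parents form a tree of height at most $L-1$. By Lemma 3, they occupy at most
$$4^{L-1}(1+8D)^{1-1/L}\le J_1/4$$
blocks. So zone 1 is sparse. Let $k$ be the largest number of a sparse zone.

Suppose $k<I$, and let $j$ lie in zone $k$. The parents in blocks of index less than $j$ form a forest of height at most $L-2$. This forest has at most $\mathrm{cr}_j\le8D$ trees and total drop at most $8D$. It occupies at least $J_{k+1}/2$ blocks, because zone $k+1$ is not sparse. Since $16D=b^L$, Lemma 3 gives
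$$J_{k+1}/2\le4^{L-2}\,\mathrm{cr}_j^{1/(L-1)}\,b^{L(L-2)/(L-1)}.$$
Using $(L-1)^2-L(L-2)=1$, we get $\mathrm{cr}_j\ge b(k+1)^{-3L}$. Therefore
$$\mathrm{cr}_j\ge m_k\qquad\text{if }k<I\text{ and }j\text{ lies in zone }k.\tag{10}$$

*Terms of low degree integrate to zero.* Consider a nonzero term with $|\alpha|\le8D$. More than $J_k/2$ indices of zone $k$ lie in $\mathcal F$. One of them, say $j$, has $\alpha_j\le16D/J_k\le m_k'$.

- If $\alpha_j\ge m_k$, then integration in $\gamma_j$ against $\delta_1-\lambda_j$ gives zero, by (1).
- If $\alpha_j<m_k$, then $k=I$, by (10) and Lemma 6(c). So $\alpha_j=0$. By Lemma 6(d), the term does not depend on $\gamma_1$, and integration against $\delta_1-\delta_2$ gives zero.

*Terms of high degree are small.* Let $\gamma\in\prod_j[1,G_j]$. Obtain $\gamma^{\mathcal F}$ from $\gamma$ by replacing $\gamma_j$ with $4G_j$ for each $j\in\mathcal F$. By Lemma 6(b) and Cauchy's estimate, the terms with $|\alpha|>8D$ have total modulus at most
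$$2^{D+2}q_\omega(\gamma^{\mathcal F})\sum_{|\alpha|>8D}4^{-|\alpha|}\le2^{D+2}q_\omega(\gamma^{\mathcal F})\,2^{J-8D}.$$
There are at most $2^J$ sets $\mathcal F$, and $\sum_\omega q_\omega(\gamma^{\mathcal F})=1$ for each of them. The sum of these bounds over $\omega$ is thus at most $2^{2-5D}$.

Adding the errors from Lemma 5 and Lemma 6(a), the left side of (9) is at most
$$3\big(2^{2-5D}+2^{-6D}+2e^{-D^2}\big)\le e^{-2D}.$$

*The two measures.* Under $\mathbb P_{(1,\dots,1)}$ all positions are kept. Under $\mathbb P_{(2,1,\dots,1)}$, we have $|S|\le3T/4$ except with probability $e^{-\Omega(T)}$. Let $\pi$ be the latter law conditioned on this event, and put
$$\pi'=\mathbb P_{(2,1,\dots,1)}-\pi-\int\mathbb P_\gamma\,d\Delta'(\gamma).$$
Then $\|\pi'\|\le D^{-3}$, and neither measure depends on the tree. Equations (2), (8) and (9) bound the error for $\langle\mathsf t,\phi\rangle$ by $e^{-2D}\|\phi\|_\infty$. The general case follows by linearity. ∎

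### B.6 Proof of Theorem 1

Write $\beta=L/(L-1)$. Take $F=f-g$ in Setting 1 and $F=(f-g)^2$ in Setting 2. By Lemma 2 and Proposition 1, for large $T$ and every word $x$ of length $T$,
$$\Big|F(x)-\int F(x_S)\,d(\pi+\pi')\Big|\le3e^{-c_0D}+e^{-D}\le e^{-c_2(\log T)^\beta}.$$
In Setting 1, take the supremum over $x\in\mathcal W$, and note that $x_S\in\mathcal W$. In Setting 2, take the expectation under $\mathsf P_T$, and note that $\pi$ and $\pi'$ do not depend on $x$. With $\mathcal E_*=\sup_n\mathcal E_n<\infty$, both cases give
$$\mathcal E_T\le\max_{n\le3T/4}\mathcal E_n+(\log T)^{-3}\mathcal E_*+e^{-c_2(\log T)^\beta}.$$

Put $T_s=(4/3)^sN$. Apply this inequality to the lengths in $(T_s,T_{s+1}]$, for $s=0,1,\dots$ in turn. This yields
$$\mathcal E_*\le\max_{n\le N}\mathcal E_n+\mathcal E_*\sum_{s\ge0}(\log T_s)^{-3}+\sum_{s\ge0}e^{-c_2(\log T_s)^\beta}.$$
The first sum is $O((\log N)^{-2})$ and the second is $O(e^{-c_2(\log N)^\beta})$. Rearranging proves the theorem for large $N$, with $c=c_2/2$. ∎

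## C Lower Bound

### C.1 Proof sketch

We take $g=0$. Step 1 implements scaled products with bounded weights. Step 2 arranges products and causal averages in a balanced tree, which responds only if each leaf has responded on some prefix. Two choices of leaves then give the two parts of Theorem 2.

### C.2 Step 1: Products with bounded weights

**Lemma 7.** Let $1\le m\le K$ be integers, and put $A=(8eK/m)^m$. There is a finitely supported signed measure $\nu$ on $[-1/8,1/8]$, with $\|\nu\|\le A$, that has the following property. If $\varphi(t)=\sum_j\varphi_jt^j$ is holomorphic and bounded by $M$ on the unit disc, then
$$\Big|\int\varphi\,d\nu-\varphi_m\Big|\le MA\,8^{-K}.$$

*Proof.* Suppose $\deg p\le K$ and $|p|\le1$ on $[-1/8,1/8]$. By Fact 2, $|p(t)|\le e^{8K|t|}$. Cauchy's estimate on $|t|=m/(8K)$ bounds the $m$th coefficient of $p$ by $A$. Let $\nu$ represent this coefficient, by Fact 1. The Taylor remainder of $\varphi$ beyond degree $K$ is at most $M8^{-K}$ on the support of $\nu$. ∎

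**Lemma 8.** For all large $m$ and all integers $K>m$, there is a network
$$u\mapsto\sum_sw_s'\,\sigma(\langle w_s,(u,1)\rangle),\qquad\sum_s|w_s'|\le1,\quad|w_s|_1\le1,$$
that is within $e^{-K}$ of $K^{-3m}u_1\cdots u_m$ on $[-1,1]^m$.

*Proof.* Choose $n\in\{m,m+1\}$ with $|a_n|\ge n^{-n}$, and put $u_{m+1}=1$. Fix $\varrho\le1$ such that $\sigma$ is holomorphic and bounded by some $M$ on the disc of radius $\varrho$.

For uniform signs $\varepsilon_1,\dots,\varepsilon_n$, put $y=n^{-1}\sum_i\varepsilon_iu_i$. Then
$$\mathbb E[\varepsilon_1\cdots\varepsilon_n\,y^n]=n!\,n^{-n}u_1\cdots u_n.$$
Take $\nu$ and $A$ from Lemma 7 for $(n,K)$. The network
$$A^{-1}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_n\int\sigma(\varrho ty)\,d\nu(t)\Big]$$
satisfies the weight bounds. It is within $M8^{-K}\le e^{-K}$ of $c\,u_1\cdots u_m$, where
$$|c|=A^{-1}|a_n|\varrho^nn!\,n^{-n}\ge\big(\varrho/(8e^2K)\big)^n\ge K^{-3m}.$$
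Multiply the output by $K^{-3m}/c$. ∎

### C.3 Step 2: A balanced tree of products

Let $b$ be a large integer, and put $r=b^{L-1}$ and $K=b^{3L}$. Number the leaves of the complete $b$-ary tree of height $L-1$ by $1,\dots,r$ from left to right. Given nonnegative functions $\Phi_1,\dots,\Phi_r$ on words, define at each internal vertex $w$
$$\Phi_w=\prod_{u\text{ child of }w}\mathsf A\Phi_u.$$
Let $\Phi$ be the function at the root.

**Lemma 9.**

(a) For every word, $\Phi(x)\le\prod_{a=1}^r\max_{t\le|x|}\Phi_a(x_{1:t})$.

(b) Let $\Lambda\ge4$ be an even integer and $|x|=2^{L-1}\Lambda^r$. Suppose $\Phi_a(x_{1:t})\ge\vartheta$ for all $a$ and all $t\in(\Lambda^a/2,\Lambda^a]$. Then $\Phi(x)\ge\vartheta^r\Lambda^{-Lb^L}$.

(c) Suppose one layer with norms at most 1 computes, within $e^{-K}$, functions $c_a\Phi_a$ with values in $[0,1/2]$, for $a=1,\dots,r$. Then some $f\in\mathrm{TF}(L,1)$ is within $2e^{-K}$ of $c_*(\prod_ac_a)\Phi$, where $e^{-b^L}\le c_*\le1$.

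*Proof.* Part (a) follows by induction, since an average is at most a maximum.

For (b), let $w$ have height $h$ and rightmost leaf $a(w)$. Put
$$Z_w=(2^{h-1}\Lambda^{a(w)},\,2^h\Lambda^{a(w)}].$$
If $u$ is a child of $w$ and $t\in Z_w$, then $Z_u\subseteq[1,t]$ and
$$|Z_u|/t\ge\tfrac14\Lambda^{a(u)-a(w)}\ge\Lambda^{-b^h}.$$
By induction, $\Phi_w(x_{1:t})\ge\vartheta^{b^h}\Lambda^{-hb^{h+1}}$ for all $t\in Z_w$. Apply this at the root.

For (c), use one layer for each height. A uniform attention head writes the averages $\mathsf A$ of the previous features into fresh coordinates. Copies of the network in Lemma 8, with $m=b$, write the scaled products into further fresh coordinates.

Since $bK^{-3b}\le1/2$, the error stays below $2e^{-K}$, and all inputs stay in $[-1,1]$. There are at most $2b^{L-2}$ products, each contributing a factor $K^{-3b}$. Hence
$$c_*\ge\exp(-18Lb^{L-1}\log b)\ge e^{-b^L}.\qquad∎$$

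### C.4 Proof of Theorem 2(i)

Let $\Sigma=\{1,\dots,r\}$, with one-hot embeddings and a constant coordinate. Write $\mu_t(a)$ for the frequency of the letter $a$ in $x_{1:t}$. Fix an integer $\kappa\ge12$ such that
$$(300\cdot4^L\kappa)^2\le2^{\theta(\kappa-2)}.\tag{11}$$

*Leaves.* Take $\nu$ from Lemma 7 with parameters $(b-1,\kappa(b-1))$. For $y\in[0,1]$, put
$$\psi(y)=2^{b-1}\int\frac{y}{1-ty/2}\,d\nu(t)+\tfrac12\,2^{-\kappa b}.$$
The integrand is bounded by 2 on the unit disc, and its coefficient of $t^{b-1}$ is $2^{1-b}y^b$. The first term of $\psi$ therefore differs from $y^b$ by at most
$$2(16e\kappa8^{-\kappa})^{b-1}\le\tfrac12\,2^{-\kappa b}.$$
Consequently,
$$y^b\le\psi(y)\le(y+2^{-\kappa})^b.$$
Put $\Phi_a(x_{1:n})=\psi(\mu_n(a))$.

A head with logits $\log(1-t/2)\,\mathbf 1\{x_j=a\}$ and values $\mathbf 1\{x_j=a\}$ outputs
$$(1-t/2)\,\frac{y}{1-ty/2},\qquad y=\mu_n(a).$$
A uniform head supplies the constant. So $\Phi_a$ is a linear combination of head outputs, with coefficients of total modulus at most $\frac{16}{15}(16e\kappa)^{b-1}+1\le(50\kappa)^b$. Lemma 9(c) applies with $c_a=(50\kappa)^{-b}$ and gives $f\in\mathrm{TF}(L,1)$.

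*Short words.* Suppose $|x|\le N$ and $1+\log N\le2^{-\kappa}r$. Put $y_a=\max_t\mu_t(a)$. Then
$$y_a\le\sum_{i:\,x_i=a}\frac1i,\qquad\text{so}\qquad\sum_ay_a\le2^{-\kappa}r.$$
Lemma 9(a) and the inequality of arithmetic and geometric means give
$$\Phi(x)\le\prod_a(y_a+2^{-\kappa})^b\le2^{(1-\kappa)b^L}.$$
Hence $|f(x)|\le2^{(2-\kappa)b^L}$ for large $b$.

*A long word.* Let $x^*$ have length $2^{L-1}4^r$, with the letter $a$ at the positions in $(4^{a-1},4^a]$ and arbitrary letters elsewhere. Then $\mu_t(a)\ge1/2$ for $t\in(4^a/2,4^a]$. Lemma 9(b), with $\Lambda=4$ and $\vartheta=2^{-b}$, gives
$$f(x^*)\ge(100e\,4^L\kappa)^{-b^L}-2e^{-K}\ge(300\cdot4^L\kappa)^{-b^L}.$$

*Choice of $b$.* Let $b$ be the least integer with $2^{(2-\kappa)b^L}\le\epsilon$. For small $\epsilon$ we also have $2^{(2-\kappa)b^L}>\epsilon^2$, so (11) gives $f(x^*)>\epsilon^\theta$. On the other hand, $|f|\le\epsilon$ up to length $\exp(2^{-\kappa}b^{L-1}-1)$. Since $b\asymp(\log(1/\epsilon))^{1/L}$, this proves (i). ∎

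### C.5 Proof of Theorem 2(ii)

Let $|\Sigma|=v$, and put $q=v-1\ge4$ and $M=2v\lceil r^{1/q}\rceil$. Then $M\asymp b^{(L-1)/q}$, and $M^3\le b^L$ for large $b$.

*Leaves.* Choose $r$ distinct probability vectors $p_1,\dots,p_r$ on $\Sigma$ whose entries are positive multiples of $1/M$. They exist because the first $q$ numerators can be chosen freely in $\{1,\dots,\lceil r^{1/q}\rceil\}$. With $m=M^3b$, put
$$\Phi_a(x_{1:t})=\prod_{i\in\Sigma}\Big(\frac{\mu_t(i)}{p_a(i)}\Big)^{mp_a(i)}=\exp\big(-m\,\mathrm{KL}(p_a\|\mu_t)\big)\le1.$$
This is a multiple of a monomial of degree $m<K$ in the frequencies. A uniform head followed by Lemma 8 computes $c_a\Phi_a$ within $e^{-K}$, where $K^{-4m}\le c_a\le K^{-3m}$. By Lemma 9(c), some $f\in\mathrm{TF}(L,1)$ is within $2e^{-K}$ of $c\,\Phi$, with
$$c\ge e^{-b^L}K^{-4M^3b^L}.$$

*Short words.* Suppose $|x|\le N$ and $\log N\le r/(8M)$. Since $\|\mu_t-\mu_{t-1}\|_\infty\le1/t$, the path $(\mu_t)$ has $\ell_\infty$-length at most $\log N$.

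The $\ell_\infty$-balls of radius $1/(4M)$ around the $p_a$ are at mutual distance at least $1/(2M)$. The path therefore meets at most $1+2M\log N\le r/2$ of them. For every other $a$, Pinsker's inequality gives $\mathrm{KL}(p_a\|\mu_t)\ge1/(8M^2)$ at all times. By Lemma 9(a),
$$\Phi(x)\le e^{-Mb^L/16}.$$

*A long word.* Put $\Lambda=M^5$. Fill the positions in $(\Lambda^{a-1},\Lambda^a]$ by repeating a word of length $M$ with frequencies $p_a$. Complete this arbitrarily to a word $x^*$ of length $2^{L-1}\Lambda^r$. For $t\in(\Lambda^a/2,\Lambda^a]$,
$$\|\mu_t-p_a\|_1\le\frac{2(\Lambda^{a-1}+M)}{t}\le8M^{-4}.$$
All entries of $\mu_t$ are then at least $1/(2M)$. Bounding the KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(p_a\|\mu_t)\le128M^{-7}$, so $\Phi_a(x^*_{1:t})\ge e^{-b}$. By Lemma 9(b), for large $b$,
$$\Phi(x^*)\ge e^{-b^L}M^{-5Lb^L}\ge e^{-Mb^L/32}.$$

*Choice of $b$.* Put
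$$\eta=2c\,e^{-Mb^L/16},\qquad\epsilon_b=\exp(-13LM^3b^L\log b).$$
For large $b$ we have $\eta/2\ge\epsilon_b\ge2e^{-K}$. Hence $|f|\le\eta$ on the short words, and $f(x^*)>2\eta$.

Given a small $\epsilon$, take the largest $b$ with $\epsilon_b\ge\epsilon$, and multiply the output by $\epsilon/\eta\le1$. This shows that
$$\log N^\star_\Sigma(\epsilon,2\epsilon)\ge\frac r{8M}\asymp b^{(L-1)(1-1/q)},$$
while
$$\log(1/\epsilon)\le\log(1/\epsilon_{b+1})=O\big(b^{L(1+3/q)}\big).$$
Since $(1-1/q)/(1+3/q)\ge1-4/v$, part (ii) follows. ∎
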